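\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\BB{\mathbb B}
\def\av#1{\langle #1 \rangle}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Efficient Frequency Coding at Capacity\\ for Noisy, Deeply Sampled DNA Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
A pool of short DNA strands can hold a message in the frequencies of the $n = 4^\ell$ strings of length $\ell$. The receiver samples the pool $nR$ times and reads each nucleotide through a symmetric channel with substitution probability $p \in (0, 3/4)$. Su, Wang, and Guruswami gave a low-complexity scheme that stores about $\log_4 R + 3\ell \log_{16} \delta - \ell$ bits per string, where $\delta = 1 - 4p/3$.

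We remove the loss of $\ell$ bits and determine the constant term. Suppose that $R$ is at most polynomial in $n$ and that $r^\star = \log_4 R + 3\ell \log_{16} \delta + \log_4 (e/2\pi)$ is at least a positive constant times $\ell$. Then, for some $c > 0$ and every $\varepsilon \in [n^{-c}, 1]$, our scheme stores $r^\star - \varepsilon$ bits per string using $n \poly(\ell/\varepsilon)$ arithmetic operations after preprocessing. A strong converse rules out $r^\star + n^{-c}$. Under the corresponding hypotheses, both results extend to every invertible substitution matrix with positive entries, at an extra cost of $O(n^2)$ operations if the matrix is not doubly stochastic.
\end{abstract}

\section{Introduction}

Synthetic DNA comes in short strands, and a pool keeps them in no particular order. If the number $M$ of strands is much larger than the number $n \coloneqq 4^\ell$ of strings of length $\ell$, the strands cannot be given distinct indices. What the sender still controls is the frequency vector
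\[ F \colon \{\mathsf A, \mathsf C, \mathsf G, \mathsf T\}^\ell \to [0, 1], \qquad \textstyle\sum_x F(x) = 1. \]
The receiver draws $N$ samples from $F$, that is, $R \coloneqq N/n$ per string on average.

With a perfect sequencer, each string is worth about $\log_4 R$ bits. Shomorony and Heckel conjectured this \cite{ShH22}. Gerzon, Shomorony, and Weinberger proved the converse and part of the achievability \cite{GSW25}, and Tamir, Weinberger, and Guill\'en i F\`abregas completed the proof \cite{TWG25}. Su, Wang, and Guruswami \cite{SWG26} then reached this rate with low complexity throughout the short-strand regime.

A real sequencer passes each nucleotide through a channel $V$, so the samples follow $WF$, where $W \coloneqq V^{\otimes\ell}$. Take first the quaternary symmetric channel with substitution probability $p$, and put $\delta \coloneqq 1 - 4p/3$. The main theorem of \cite{SWG26} for this channel is a low-complexity scheme that stores $(1 - o(1)) r$ bits per string whenever
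\[ r \coloneqq \log_4 R + 3\ell \log_{16} \delta - \ell \]
is positive. The same rate without the term $-\ell$ is reported in \cite{GSW26} for $4^\ell < M < 4^{3\ell/2}$, by an argument that gives no efficient code. The converse in \cite{GSW26} is the noiseless one. The concatenated codes of \cite{TWG26} need zeros in $V$ and do not apply here. So $\ell$ bits separate the efficient scheme from the inefficient one, and another $\Theta(\ell)$ bits separate the latter from the converse.

Where should the truth lie? Here is a heuristic. The vector $NF$ ranges over a simplex of volume about $(eR)^n$, and $W$ multiplies volumes by $\det W$. Since $W$ averages many frequencies, every count should have variance about $R$, so the sampling noise should fill a volume of about $(2\pi e R)^{n/2}$. The quotient suggests
\begin{equation}
r^\star \coloneqq \log_4 R + 3\ell \log_{16} \delta + \log_4 \frac{e}{2\pi} \label{rstar}
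\end{equation}
bits per string. We prove that this guess is right up to an exponentially small term, and that fast codes approach it.

\begin{theorem}[main theorem, symmetric case] \label{thm:sym}
Fix $0 < p < 3/4$, $\eta > 0$, and $A > 1$. There is $c > 0$ such that the following hold for all large $\ell$ and all $N \le n^A$ with $r^\star \ge \eta\ell$.
\begin{itemize}
\item[(a)] For every $\varepsilon \in [n^{-c}, 1]$, some scheme stores at least $r^\star - \varepsilon$ bits per string, encodes and decodes in $n \poly(\ell/\varepsilon)$ operations, and has error probability at most $\exp(-2^\ell)$.
\item[(b)] Every scheme that stores at least $r^\star + n^{-c}$ bits per string has error probability at least $1 - n^{-c}$.
\end{itemize}
\end{theorem}

Errors are averaged over messages, and operation counts exclude preprocessing that does not depend on the message; see Section~\ref{sec:model}. As $r^\star = r + \ell - 0.604\ldots$, the theorem applies whenever the noisy theorem of \cite{SWG26} does with $p > 0$, and in a larger range. At $p = 0.05$, for example, $r > 0$ requires roughly $N > 4^{2.075\ell}$, while $N \ge 4^{1.075\ell}$ is enough for us.

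Theorem~\ref{thm:sym} is a special case of a result for asymmetric sequencers. From now on $\log$ is the natural logarithm, $\av f$ is the average of the $n$ entries of $f$, and functions of vectors are taken entrywise. Define
\begin{align}
\Phi(m) &\coloneqq \av{\log m} - \tfrac12 \av{\log Wm}, \notag \\
C &\coloneqq \frac12 \log \frac{e}{2\pi} + \frac{\ell}{4} \log |\det V| + \max_{m > 0,\, \av m = R} \Phi(m). \label{C}
\end{align}
If $V$ is doubly stochastic, Jensen's inequality gives $\av{\log Wm} \ge \av{\log m}$. Hence $\Phi(m) \le \frac12 \av{\log m} \le \frac12 \log R$, with equality for constant $m$. For the symmetric channel $\det V = \delta^3$, so $C$ nats are exactly $r^\star$ bits.

\begin{theorem}[main theorem, general case] \label{thm:gen}
Fix an invertible $4 \times 4$ channel matrix $V$ with positive entries, $\eta > 0$, and $A > 1$. There is $c > 0$ such that the following hold for all large $\ell$ and all $n \le N \le n^A$.
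\begin{itemize}
\item[(a)] Let $C \ge \eta\ell$, $\varepsilon \in [n^{-c}, 1]$, and $M \ge N/A$. Some scheme with $M$ strands stores at least $C - \varepsilon$ nats per string with error probability at most $\exp(-2^\ell)$. It encodes and decodes in $n \poly(\ell/\varepsilon)$ operations if $V$ is doubly stochastic, and in $n \poly(\ell/\varepsilon) + O(n^2)$ operations otherwise.
\item[(b)] Every scheme that stores at least $\max(C, \eta\ell) + n^{-c}$ nats per string has error probability at least $1 - n^{-c}$, even if its frequencies are arbitrary real numbers.
\end{itemize}
\end{theorem}

By (b), a hypothesis of the form $C \ge \eta\ell$ is necessary for storing $\Omega(\ell)$ nats per string. If a relative loss of $o(1)$ is acceptable, as it is in \cite{SWG26}, both the maximization in \eqref{C} and the quadratic cost can be avoided. Let $\tilde V$ be the doubly stochastic matrix obtained from $V$ by scaling rows and columns by positive numbers \cite{Sin64}, and put
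\[ C^\circ \coloneqq \frac12 \log R + \frac{\ell}{8} \log |\det V \det \tilde V|. \]

\begin{theorem} \label{thm:fast}
For $V$, $\eta$, $A$, and $N$ as in Theorem~\ref{thm:gen}, we have $C^\circ - O(\sqrt\ell) \le C \le C^\circ$. If $C^\circ \ge \eta\ell$, some scheme with real-valued frequencies stores $C - O(\sqrt\ell)$ nats per string, encodes and decodes in $n \poly(\ell)$ operations, and has error probability $\exp(-\Omega(\sqrt\ell))$.
\end{theorem}

\begin{remark}
The lower bound stated in \cite[Theorem~2]{GSW26} has constant term $-\Psi(N/M)$, where $\Psi(\mu)$ is the entropy of a geometric variable of mean $\mu$. Since $\Psi(\mu) \to 0$ as $\mu \to 0$, that constant is incompatible with Theorem~\ref{thm:sym}(b) when $N/M$ is small. The likely reason is that noise flattens $WF$, which raises the conditional entropy of the counts above its noiseless value. For the symmetric channel, the terms of order $\ell$ in \cite{GSW26} agree with ours.
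\end{remark}

For a fixed number of strings, the model is essentially the noisy permutation channel \cite{Mak20,TaP23}. Our methods owe more to Gaussian optical intensity channels. The constant $\frac12 \log(e/2\pi)$, the volume of a simplex plus a ball, and the use of a triangular factorization all appear there \cite{HrK04,MMW17,CRA18}. Those works use a fixed channel many times. Here there is one use of a growing matrix, its smallest singular values may lie far below the noise level, and the noise variance depends on the codeword. Other borrowed tools are credited where they are used.

Section~\ref{sec:back} fixes the model and collects tools. Section~\ref{sec:tri} builds a code for triangular Gaussian channels. Section~\ref{sec:ach} turns it into a frequency code and proves Theorem~\ref{thm:gen}(a). Section~\ref{sec:conv} proves Theorem~\ref{thm:gen}(b), and Section~\ref{sec:fast} proves Theorem~\ref{thm:fast}.

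\section{Background} \label{sec:back}

\subsection{Mathematical Model} \label{sec:model}

We use the model of \cite{SWG26}. A message is uniform over a finite set $\mathcal M$, and the sender maps it to a frequency vector $F$. The scheme stores $\frac1n \log |\mathcal M|$ nats per string. It has $M$ strands if $MF$ is always an integer vector. The matrix $W$ has entries $W(y|x)$, and its columns sum to one. Write
\[ f \coloneqq NF, \qquad Q \coloneqq Wf. \]
The receiver is given the histogram $E$ of $N$ independent samples from $WF$, so $\EE E = Q$.

An operation is a bit operation or an arithmetic operation on real numbers, comparison and rounding included. Tables that do not depend on the message are prepared once and are not charged for. They include the descriptions of some polar codes and, for general $V$, the maximizer in \eqref{C} and one matrix factorization.

It suffices to treat $\eta \le 1$. Put $\gamma \coloneqq \eta/10$, so that
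\begin{equation}
6\gamma \log n \le \eta\ell. \label{gamma}
\end{equation}
Implied constants depend only on $V$, $\eta$, and $A$. So does $c > 0$, which may change from line to line. A set of indices is \emph{sparse} if it has at most $n^{1-c}$ elements, and \emph{almost everywhere} means outside a sparse set. We write $\poly$ for a fixed power of $\ell/\varepsilon$. We assume $n^{-c_*} \le \varepsilon \le 1$ and choose the small constant $c_*$ last, so that a factor $n^{-c}$ absorbs any factor $\poly$. A rate loss of $O(\varepsilon)$ suffices, since $\varepsilon$ can be rescaled.

\subsection{Smooth Vectors and Tame Matrices}

Let $[g]$ be the diagonal matrix with diagonal $g$. For a matrix $B$, let $\gm B \coloneqq |\det B|^{1/n}$ be the geometric mean of its singular values. For a positive vector, let $\gm g \coloneqq \gm [g]$.

A positive vector indexed by strings is \emph{$L$-smooth} if changing one letter changes the entry by a factor of at most $L$. Take $L \coloneqq 1/\min V$. Then $Wg$ and $W^\top g$ are $L$-smooth for every nonzero $g \ge 0$. Sums and reciprocals of $L$-smooth vectors are $L$-smooth.

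A matrix $B$ is \emph{tame} if its singular values are $n^{\pm O(1)}$ and, for each fixed $\gamma' > 0$, all but a sparse set of them are within a factor $n^{\gamma'}$ of $\gm B$. Here the exponent of sparseness may depend on $\gamma'$. A positive vector $g$ is tame if $[g]$ is. Fixed powers of a tame vector are tame.

We use McDiarmid's inequality \cite{McD89}: if a function of $k$ independent variables changes by at most $\Delta$ when one variable changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(k\Delta^2))$.

\begin{lemma} \label{lem:tame}
(a) An $O(1)$-smooth probability vector has all entries at most $n^{-c}$.

(b) An $O(1)$-smooth vector with entries $n^{\pm O(1)}$ is tame. It stays tame if a sparse set of entries is replaced by other numbers of size $n^{\pm O(1)}$.

(c) $W$ is tame, and so is a product of two tame matrices.

(d) Let $T$ be tame and triangular with positive diagonal and $\gm T \ge n^{5\gamma}$. Then $T_{ii} = n^{\pm O(1)}$ for all $i$, and $T_{ii} \ge n^{3\gamma}$ almost everywhere.
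\end{lemma}

\begin{IEEEproof}
(a) Let $L'$ be the smoothness constant. Given all other letters, no value of a letter has probability above $(1 + 3/L')^{-1}$. By averaging, the same holds given only the preceding letters. Multiply these $\ell$ bounds.

(b) Apply McDiarmid's inequality to $\pm\log g$ at a uniform string. A deviation of $\gamma' \log n$ from $\av{\log g}$ has probability $\exp(-\Omega(\gamma'^2 \ell))$. Replacing a sparse set of entries moves $\av{\log g}$ by $o(1)$.

(c) The singular values of $W$ are the $\ell$-fold products of those of $V$, so (b) applies to them. For a product $XY$, note that $\gm$ is multiplicative, and apply the inequality $\sigma_{i+j-1}(XY) \le \sigma_i(X) \sigma_j(Y)$ for decreasingly ordered singular values \cite[Sec.~3.3]{HoJ91} to $XY$ and to its inverse.

(d) The $T_{ii}$ are the eigenvalues of $T$. By Weyl's inequality \cite[Sec.~3.3]{HoJ91}, the product of any $k$ of them lies between the products of the $k$ smallest and of the $k$ largest singular values. The case $k = 1$ is the first claim. Let $k_0 \le n^{1-c}$ singular values be below $n^{4\gamma}$. If $k > k_0$ diagonal entries are below $n^{3\gamma}$, then $n^{3\gamma k} \ge n^{4\gamma(k - k_0) - O(k_0)}$, so $k = O(k_0)$.
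\end{IEEEproof}

\subsection{Codes Modulo a Power of Two}

We need polar codes \cite{Ari09} with a guarantee that is uniform in the channel. The following is contained in \cite[Theorems~1 and~2, and (34)]{MHU16}.

\begin{proposition} \label{pro:polar}
Consider a binary-input memoryless symmetric channel of capacity $I$ bits. For every power of two $K$ and every $\beta \in (0, 1)$, some polar code of length $K$ has rate at least $I - O(\beta^{-1} K^{-1/5})$ and error probability at most $\beta$ for each codeword. The implied constant is absolute. Encoding and decoding take $O(K \log K)$ operations.
\end{proposition}

The next lemma is the multilevel construction of \cite{FTC00,LYL19}, concatenated with a Reed--Solomon (RS) code. An RS code of length $k$ can be encoded, and decoded up to half its distance, in $k \poly(\log k)$ field operations \cite{Gao03}.

\begin{lemma} \label{lem:mod}
Let $P = 2^\Lambda \le n$, and let $\zeta$ be an integer random variable with entropy $H(\zeta) \le \log P - 4$. For $n/\poly \le k \le n$, some code in $(\mathbb Z/P\mathbb Z)^k$ carries at least $\log P - H(\zeta) - 3\varepsilon \ge 1$ nats per coordinate and is encoded and decoded in $n \poly$ operations. When independent copies of $\zeta$ are added to any codeword, decoding fails with probability at most $\exp(-n/\poly)$.
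\end{lemma}

\begin{IEEEproof}
Decode the binary digits of the symbols from the least significant one upward. Once digits $0, \dotsc, j-1$ are subtracted, reduction modulo $2^{j+1}$ presents digit $j$ with the symmetric channel $w \mapsto (2^j w + \zeta) \bmod 2^{j+1}$. Its capacity is
\[ \log 2 + H(\zeta \bmod 2^j) - H(\zeta \bmod 2^{j+1}). \]
These capacities sum to at least $\log P - H(\zeta)$. Give each level a polar code of a common length $K$, with $2\ell \le K \le \poly$, gap $\varepsilon/\Lambda$, and error probability $\varepsilon/(8\Lambda^2)$. The resulting inner code loses at most $\varepsilon$ nats per coordinate and errs with probability at most $\varepsilon/(8\Lambda)$.

The size of the inner code is a power of two and is at least $n$. Use its messages as the field of an outer RS code of length $\lfloor k/K \rfloor$ with a fraction $\varepsilon/\Lambda$ of parity symbols, rounded up. Pad with zeros to length $k$. Parity and padding each cost at most $\varepsilon$ nats per coordinate. The outer code corrects a fraction $\varepsilon/(3\Lambda)$ of errors, and the inner blocks fail independently, so the Chernoff bound finishes the proof.
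\end{IEEEproof}

\section{The Triangular Scheme} \label{sec:tri}

The scheme of \cite{SWG26} diagonalizes $W$ and writes on the Fourier coefficients of $F$. To keep $F$ nonnegative, it confines each coefficient to an interval of length $8^{-\ell}$. The simplex, however, has the volume of a cube of side $\Theta(4^{-\ell})$. This factor of $2^\ell$ accounts for the lost $\ell$ bits.

We rotate the output only. The channel becomes triangular, and the inputs remain the frequencies themselves, whose signs are easy to control. The sender cancels the interference by Tomlinson--Harashima precoding \cite{Tom71,HaM72}. As in \cite{LTF93}, the precoder moves each input only slightly, so it preserves the shape of the codebook. This section treats Gaussian noise. Put
\[ t \coloneqq \lceil \varepsilon n/\ell \rceil, \qquad b \coloneqq \lceil \ell/\varepsilon \rceil, \]
and call the last $t$ indices the \emph{tail}.

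\begin{proposition} \label{pro:tri}
Let $T$ be tame and lower triangular with positive diagonal and $\gm T \ge n^{5\gamma}$. There are a number $\Pi \le \poly$ and a code with codewords $a \in [0, b+1]^n$ as follows.
\begin{itemize}
\item[(i)] It carries at least $\log \gm T + \frac12 \log \frac{e}{2\pi} - O(\varepsilon)$ nats per coordinate.
\item[(ii)] There are blocks of $b$ indices, each block entirely preceding the next, such that $\bar a \le a \le \bar a + n^{-\gamma}$ for a vector $\bar a \ge 0$ that sums to $b$ on each block and equals $1$ elsewhere, including on the tail. For a uniform message, the blocks of $\bar a$ are independent and $\EE \bar a_i = 1$.
\item[(iii)] Let $\xi$ be a standard Gaussian vector and let $z$ be any random vector, possibly dependent on $\xi$. A randomized decoder reads the first $n - t$ coordinates of $Ta + \xi + z$. For every codeword,
\[ \PP\{\text{error and } \|z\|_2^2 \le n/\Pi\} \le \exp(-n/\Pi). \]
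\item[(iv)] Encoding and decoding take $n \poly + O(n^2)$ operations. The second term is absent if $T = T_1^{\otimes\ell} [g]$ for a lower triangular $4 \times 4$ matrix $T_1$ and a positive vector $g$.
\end{itemize}
\end{proposition}

The rest of the section is the proof.

\subsection{Sender Side}

Call $i$ \emph{strong} if $T_{ii} \ge n^{3\gamma}$. By Lemma~\ref{lem:tame}(d), almost every index is strong. Cut the strong indices $i \le n - 2t$, in order, into blocks of size $b$, and discard an incomplete last block. The union of the blocks is the \emph{body}. The strong indices in $(n - 2t, n - t]$ are the \emph{check indices}; there are at least $t/2$ of them. At all other indices set $a_i = 1$.

Let $P$ be the power of two in $[n^\gamma, 2n^\gamma)$. Let $\zeta$ be the integer nearest to a centered Gaussian of variance $(1 + \varepsilon)/\varepsilon^2$. Adding an independent uniform variable on $[-\frac12, \frac12]$ to $\zeta$ gives a variable with differential entropy $H(\zeta)$ and root mean square at most $\sqrt{1 + \varepsilon}/\varepsilon + 1$. Therefore
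\begin{equation}
H(\zeta) \le \log(\sqrt{2\pi e}/\varepsilon) + 2\varepsilon. \label{zeta}
\end{equation}
Lemma~\ref{lem:mod} provides one code modulo $P$ on the body and another on the check indices.

A message has three independent parts.
\begin{itemize}
\item For each block, nonnegative integers $k_i$ with sum $bP$.
\item For each body index, an integer $0 \le j_i < J_i$, where $J_i \coloneqq \lfloor T_{ii}/(\varepsilon P^2) \rfloor$.
\item A codeword $(w_i)$ of the body code.
\end{itemize}
The sender visits the indices in increasing order. At a body index it computes the interference $s_i \coloneqq \sum_{h < i} T_{ih} a_h$, finds the least integer $u_i \equiv w_i \pmod P$ with
\[ \varepsilon u_i \ge s_i + T_{ii} k_i/P + \varepsilon P j_i, \]
and sets $a_i \coloneqq (\varepsilon u_i - s_i)/T_{ii}$. Then
\begin{equation}
(Ta)_i = \varepsilon u_i, \qquad
j_i \le \frac{T_{ii} (a_i - k_i/P)}{\varepsilon P} < j_i + 1. \label{precode}
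\end{equation}
By the choice of $J_i$, this implies $k_i/P \le a_i < (k_i + 1)/P$.

When the body is finished, its integers $u_i$ have magnitude $n^{O(1)}$. Regard them as symbols of a field of size $2^{O(\ell)}$ with at least $2n$ elements. Compute $\Theta(t/\ell)$ parity symbols of a systematic RS code for them, occupying at most $t/2$ bits. Encode these bits as a codeword $(w_i)$ of the check code. Then process the check indices by the rule above, with $k_i = P$ and $j_i = 0$.

Property (ii) holds with $\bar a_i \coloneqq k_i/P$ on the body, because the $k_i$ in a block are exchangeable. For (i), the number of choices for the $k_i$ in a block is
\[ \binom{bP + b - 1}{b - 1} \ge \frac{(bP)^b}{P \cdot b!} \ge \frac{(eP)^b}{eP\sqrt b}. \]
This is $\log(eP) - O(\varepsilon)$ nats per index. Since $T_{ii}/(\varepsilon P^2) \ge n^\gamma/(4\varepsilon)$, the floor in $J_i$ costs $O(\varepsilon)$. By \eqref{zeta}, body index $i$ therefore accounts for at least
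\begin{multline*}
\log(eP) + \log \frac{T_{ii}}{\varepsilon P^2} + \log \frac{\varepsilon P}{\sqrt{2\pi e}} - O(\varepsilon) \\
= \log T_{ii} + \frac12 \log \frac{e}{2\pi} - O(\varepsilon)
\end{multline*}
nats. There are $O(t)$ other indices, each with $|\log T_{ii}| = O(\ell)$. As $t\ell = O(\varepsilon n)$ and $\prod_i T_{ii} = \det T$, property (i) follows.

\subsection{Receiver Side---Decoding}

The receiver first adds $\sqrt\varepsilon\, \xi'$, where $\xi'$ is a fresh standard Gaussian vector. It then divides by $\varepsilon$ and rounds. Suppose for now that $z = 0$. By \eqref{precode}, the result at each body or check index is $u_i + \zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$.

Reduce modulo $P$ and decode the two codes. Except with probability $\exp(-n/\poly)$, this reveals all $w_i$ and the parity symbols. Estimate each body integer $u_i$ by the integer congruent to $w_i$ that is nearest to $u_i + \zeta_i$, replacing an out-of-range estimate by $0$. The estimate is right unless $|\zeta_i| \ge P/2$, which has probability $\exp(-\Omega(\varepsilon^2 P^2))$. The parity symbols correct $\Omega(t/\ell)$ wrong estimates, and the probability of having more is at most
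\[ 2^n \exp(-\Omega(\varepsilon^2 P^2 t/\ell)) \le e^{-n}. \]
Knowing every $u_i$ in the body, the receiver recovers the $a_i$ in increasing order by forward substitution. It reads off $k_i = \lfloor P a_i \rfloor$, and then $j_i$ from \eqref{precode}. So for $z = 0$ the error probability is at most $\exp(-n/\Pi_0)$, for some $\Pi_0 \le \poly$.

\subsection{Receiver Side---Perturbations}

The added noise $\xi'$ is what protects against $z$. This idea is known in machine learning as randomized smoothing \cite{CRK19}. Fix the codeword, and let $q(x)$ be the probability of error, over $\xi'$ alone, when $Ta + x$ is received. Under $\mathcal N(0, \varepsilon I)$, the likelihood ratio of $\mathcal N(z, \varepsilon I)$ has second moment $\exp(\|z\|_2^2/\varepsilon)$. By Cauchy--Schwarz, for all $x$ and $z$,
\[ q(x + z) \le \sqrt{q(x)} \exp(\|z\|_2^2/(2\varepsilon)). \]
We have shown that $\EE q(\xi) \le \exp(-n/\Pi_0)$. Hence the probability in (iii) is at most $\exp(n/(2\varepsilon\Pi) - n/(2\Pi_0))$. Taking $\Pi \coloneqq 4\Pi_0/\varepsilon$ proves (iii).

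\subsection{Complexity}

The tuples $(k_i)$ of a block are ranked and unranked by enumerative coding \cite{Cov73}. Each entry is found by binary search on binomial coefficients of $O(b\ell)$ bits, so a block costs $\poly$ operations. The RS code and the codes modulo $P$ cost $n \poly$.

It remains to produce each $s_i$ before $a_i$ is chosen or recovered. Direct summation costs $O(n^2)$. Now let $T = T_1^{\otimes\ell} [g]$, and absorb $g$ into the variables. We use a recursive routine that receives the interference from outside its range of indices, determines the variables in its range, and returns their image under the tensor power of $T_1$ of that size. It processes the four quarters of its range in order. When quarter $h$ returns a vector, the routine adds $(T_1)_{h'h}$ times that vector to the interference of each later quarter $h'$. Its own output is a combination of the four returned vectors. The cost $\tau$ satisfies $\tau(\ell) = 4\tau(\ell - 1) + O(4^\ell)$, so it is $O(n\ell)$. This proves (iv) and Proposition~\ref{pro:tri}.

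\section{Frequency Coding at Capacity} \label{sec:ach}

We now prove Theorem~\ref{thm:gen}(a). The pool will be close to $f = ma$, where $m$ is the maximizer in \eqref{C} and $a$ is a codeword of the triangular scheme.

\subsection{The Mean Profile}

On the feasible set of \eqref{C} we have $Wm \ge N L^{-\ell}$, so $\Phi \to -\infty$ at the boundary and a maximizer $m$ exists. If $V$ is doubly stochastic, take $m$ constant. The Lagrange condition is that $1/m - \frac12 W^\top(1/Wm)$ is constant. Multiplying by $m$ and averaging shows that the constant is $1/(2R)$. Thus
\begin{equation}
\frac2m = W^\top \frac{1}{Wm} + \frac1R. \label{kkt}
\end{equation}
So $m$ is $L$-smooth and $m \le 2R$. Since $\av m = R$, the entries of $m$ and $Wm$ are $n^{\pm O(1)}$, and both vectors are tame.

Let $B_0 \coloneqq [Wm]^{-1/2} W [m]$. Then $\log \gm B_0 = C - \frac12 \log \frac{e}{2\pi}$, so $\gm B_0 \ge n^{6\gamma}$ by \eqref{gamma}. For any vector $d$, Cauchy--Schwarz gives $(W(md))^2 \le Wm \cdot W(md^2)$, and hence
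\begin{equation}
\|B_0 d\|_2^2 \le \sum_x m(x) d(x)^2. \label{contract}
\end{equation}
So $B_0 [m]^{-1/2}$ is a contraction. Also, $[Wm]^{-1/2} B_0$ is nonnegative with row sums one. Both matrices have determinant at most one in absolute value, which shows that $\gm m$ and $\gm Wm$ are at least $n^{12\gamma}$. In particular $R \ge n^{12\gamma}$, and by tameness
\begin{equation}
m \ge n^{2\gamma} \text{ and } Wm \ge n^{2\gamma} \text{ almost everywhere.} \label{large}
\end{equation}

List the strings in nondecreasing order of $m$, breaking ties lexicographically. Put $v \coloneqq Wm + n^\gamma$ and factor
\[ B \coloneqq [v]^{-1/2} W [m] = UT, \]
with $U$ orthogonal and $T$ lower triangular with positive diagonal. By Lemma~\ref{lem:tame}, $B$ is tame, and hence so is $T$. By \eqref{large}, $\av{\log(v/Wm)} \le n^{-c}$, so $\log \gm T \ge \log \gm B_0 - n^{-c}$. Proposition~\ref{pro:tri} thus gives a code that carries $C - O(\varepsilon)$ nats per string.

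If $V$ is doubly stochastic, then $m$ and $v$ are constant and the order is lexicographic. Factoring $V = U_1 T_1$ gives $U = U_1^{\otimes\ell}$ and makes $T$ a multiple of $T_1^{\otimes\ell}$. Multiplication by $U^\top$ then costs $O(n\ell)$ operations; in general it costs $O(n^2)$. Together with property (iv), this gives the stated complexity.

\subsection{Sender Side}

Given a codeword $a$, we need a vector $f \ge 0$ with sum $N$ whose entries are multiples of $N/M \le A$. Outside the tail, let $f$ be $ma$ rounded down. Share the remaining mass among the tail strings in proportion to $m$, rounding each share up or down so as to keep the total. Sacrificing coordinates to absorb the remainder follows \cite{SWG26}, where one string plays this role.

We check that the remainder is positive and has the expected size. On a block, $\bar a$ sums to $b$, so $|\sum m(\bar a - 1)|$ is at most $b$ times the range of $m$ on that block. Because $m$ is sorted, these ranges add up to at most $2R$. The remainder is therefore
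\[ \sum_{x \in \text{tail}} m(x) + O(bR + N n^{-\gamma} + n). \]
The first term is at least $tR$, again because $m$ is sorted, and the second is at most $n^{-c} tR$.

Put $\tilde a \coloneqq f/m$. We conclude that $|\tilde a - \bar a| \le n^{-c}$ wherever $m \ge n^{2\gamma}$, which includes the whole tail. By \eqref{large},
\begin{equation}
0 \le \tilde a \le b + 1, \qquad \|\tilde a - \bar a\|_1 \le n^{1-c}. \label{atilde}
\end{equation}

\subsection{Receiver Side}

The receiver computes $U^\top (E/\sqrt v)$ and runs the decoder of Proposition~\ref{pro:tri}. This treats $v$ as the variance of the counts, although their variance depends on the message. The next lemma justifies doing so.

\begin{lemma} \label{lem:flat}
For every message, $Q \le (b+1) v$. For all but a fraction $\exp(-n^{0.7})$ of the messages, $\|Q/v - 1\|_1 \le n^{1-c}$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from \eqref{atilde}. Let $S \coloneqq [Wm]^{-1} W [m]$, so that $Q/Wm = S \tilde a$. Each row of $S$ is an $L^2$-smooth probability vector, so the entries of $S$ are at most $n^{-c}$ by Lemma~\ref{lem:tame}(a). By \eqref{kkt}, each column sums to at most $2$.

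Fix $y$. The variable $(S \bar a)(y)$ has mean $1$ and is a constant plus independent contributions from the blocks. A block of weight $\omega \le b n^{-c}$ in row $y$ contributes variance at most $b^2 \omega^2$. The total variance is thus at most $b^3 n^{-c}$, and $\EE \|S \bar a - 1\|_1 \le n^{1-c}$.

Changing one block changes $\|S \bar a - 1\|_1$ by at most $4b$. By McDiarmid's inequality, this norm exceeds its mean by $n^{0.9}$ with probability at most $\exp(-n^{0.8}/(8b)) \le \exp(-n^{0.7})$. Finally,
\[ \|Q/v - 1\|_1 \le \|S \bar a - 1\|_1 + 2 \|\tilde a - \bar a\|_1 + \|n^\gamma/v\|_1. \]
The last two terms are at most $n^{1-c}$ by \eqref{atilde} and \eqref{large}.
\end{IEEEproof}

\subsection{Error Probability Analysis}

Fix a message for which $\|Q/v - 1\|_1 \le n^{1-c}$. The histogram has the law of independent Poisson counts with means $Q(y)$, conditioned on their sum being $N$. That condition has probability at least $1/(e\sqrt N)$. So we may assume independent Poisson counts, at the price of a factor $e\sqrt N$ in the error probability.

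We use the strong approximation of Koml\'os, Major, and Tusn\'ady \cite{KMT75} for the Poisson process, evaluated at a single time; see \cite[Ch.~7, Corollary~5.5]{EtK86}.

\begin{proposition}
There are absolute constants $c_1, c_2, c_3 > 0$ with the following property. For $N \ge 2$ and $0 < \lambda \le N$, a Poisson variable $X$ of mean $\lambda$ can be coupled with a standard Gaussian $\xi$ so that, for all $x > 0$,
\[ \PP\{|X - \lambda - \sqrt\lambda\, \xi| > c_1 \log N + x\} \le c_2 e^{-c_3 x}. \]
\end{proposition}

Couple the coordinates independently, and write $E = Q + \sqrt Q\, \xi + D$. Let $d$ equal $\tilde a - a$ outside the tail and $0$ on the tail. Since $T$ is lower triangular, the tail of $\tilde a$ does not affect the first $n - t$ coordinates of $T \tilde a$. On those coordinates, $U^\top(E/\sqrt v)$ therefore equals $Ta + U^\top \xi + z$, where
\[ z \coloneqq Td + U^\top \bigl( (\sqrt{Q/v} - 1) \xi \bigr) + U^\top (D/\sqrt v). \]
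The vector $U^\top \xi$ is standard Gaussian. We bound the three terms of $z$ in turn.

The first term comes from rounding. By \eqref{contract}, $\|Td\|_2^2 \le \|B_0 d\|_2^2 \le \sum m d^2$. We have $|md| \le A$ and $|d| \le b + 1$. So $md^2 \le A(b+1)$ everywhere, and $md^2 \le A^2 n^{-2\gamma}$ almost everywhere by \eqref{large}. Hence $\|Td\|_2^2 \le n^{1-c}$.

The second term comes from the mismatch of variances. Its expected squared norm is at most $\|Q/v - 1\|_1 \le n^{1-c}$, and its norm is a $\sqrt{b+1}$-Lipschitz function of $\xi$. By Gaussian concentration, the norm exceeds its mean by $n^{0.3} \sqrt{b+1}$ with probability at most $\exp(-n^{0.6}/2)$.

The third term is the coupling error. Put $\tau \coloneqq n^{\gamma/4}$, and let $D'$ equal $|D|$ where $|D| > \tau$ and $0$ elsewhere. The tail bound gives $\EE \exp(c_3 D'(y)/2) \le 1 + 1/n$ for large $\ell$. By Markov's inequality,
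\[ \PP\{\|D'\|_1 > \tau \sqrt n\} \le \exp(1 - c_3 \tau \sqrt n/2). \]
Outside this event $\|D\|_2^2 \le n\tau^2 + \|D'\|_1^2 \le 2n^{1 + \gamma/2}$. As $v \ge n^\gamma$, the third term has squared norm at most $2n^{1 - \gamma/2}$.

Altogether $\|z\|_2^2 \le n^{1-c} \le n/\Pi$, except with probability $\exp(-n^{1/2 + c})$. By property (iii) and Lemma~\ref{lem:flat}, the average error probability is at most
\[ e^{-n^{0.7}} + e\sqrt N \bigl( e^{-n^{1/2 + c}} + e^{-n/\Pi} \bigr) \le \exp(-2^\ell). \]
Fixing the best value of $\xi'$ makes the decoder deterministic. This proves Theorem~\ref{thm:gen}(a).

\section{The Converse} \label{sec:conv}

We turn to Theorem~\ref{thm:gen}(b). A receiver with a Poisson number of reads of mean $(1 + n^{-1/4}) N$ has at least $N$ reads, except with probability $2n^{-1/2}$, and can discard the surplus. Multiplying $N$ by this factor raises $C$ by at most $n^{-1/4}$. So we may assume that the counts $E(y)$ are independent Poisson variables with means $Q(y)$. We may also assume that the decoder is deterministic.

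A volume argument is not immediately available, because a codeword can lower the noise on some strings by making $Q$ small there. We first sort the codewords by their noise levels.

\subsection{Few Noise Profiles}

The proof of the next lemma is Maurey's sampling argument \cite{Pis81} with importance weights.

\begin{lemma} \label{lem:profile}
There is a family of at most $\exp(n^{1-c})$ tame vectors such that, for every $f \ge 0$ with sum $N$, some member $v$ satisfies
\begin{equation}
\begin{aligned}
v &\ge 1 + Q && \text{everywhere,} \\
v &\le 1 + (1 + n^{-c}) Q && \text{almost everywhere.}
\end{aligned} \label{profile}
\end{equation}
All constants are uniform in $f$.
\end{lemma}

\begin{IEEEproof}
Let $g \coloneqq W^\top(1/Q)$. Its entries are $n^{\pm O(1)}$, and $\sum_x f(x) g(x) = n$. For each $x$, the vector
\[ \pi_x(y) \coloneqq \frac{W(y|x)}{Q(y) g(x)} \]
is an $L^2$-smooth probability vector. By Lemma~\ref{lem:tame}(a), its entries are at most $\theta^8$ for some $\theta = n^{-c}$.

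Draw $s \coloneqq \lceil \theta^4 n \rceil$ strings $x_1, \dotsc, x_s$ independently from the distribution $fg/n$. Form $\hat f$ by placing mass $n/(s g(x_i))$ at each $x_i$. Then $W\hat f/Q = \frac ns \sum_i \pi_{x_i}$. Each coordinate of this vector has mean $1$, and the variances sum to at most $n^2 \theta^8/s \le \theta^4 n$. So for some outcome, $|W\hat f/Q - 1| \le \theta$ outside an exceptional set of at most $\theta^2 n$ strings.

Round the nonzero entries of this $\hat f$ up to powers of $1 + \theta$. Let $v \coloneqq 1 + N$ on the exceptional set, and $v \coloneqq 1 + W\hat f/(1 - \theta)$ elsewhere. Then \eqref{profile} holds, and $v$ is tame by Lemma~\ref{lem:tame}(b). The vector $v$ is determined by the exceptional set and by at most $s$ entries of $\hat f$, each with $n^{O(1)}$ possible positions and values. This leaves $n^{O(s + \theta^2 n)} \le \exp(n^{1-c})$ possibilities.
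\end{IEEEproof}

\subsection{The Volume of the Outputs}

Let $\Sigma \coloneqq \{a \ge 0 : \av a \le 1\}$, and let $\BB$ be the centered Euclidean ball of radius $\sqrt n$. The first step of the next proof is Ruzsa's triangle inequality \cite[Sec.~2.3]{TaV06}, for volumes.

\begin{lemma} \label{lem:vol}
Let $B$ be invertible with singular values $\sigma_i$. For $\rho > 0$ and $0 < \theta \le 1$,
\[ \vol(B\Sigma + \rho\BB) \le e^{(1 + 4\theta) n} \prod_i \max(\sigma_i, \rho/\theta^4). \]
\end{lemma}

\begin{IEEEproof}
Let $G \coloneqq \theta^2 B \BB$. A point $x + x'$ with $x \in B\Sigma$ and $x' \in \rho\BB$ equals $(x + g) + (x' - g)$ for every $g \in G$. So the convolution of the indicators of $B\Sigma + G$ and $\rho\BB + G$ is at least $\vol G$ at that point. Integrating,
\[ \vol(B\Sigma + \rho\BB) \vol G \le \vol(B\Sigma + G) \vol(\rho\BB + G). \]

For $x \in \Sigma + \theta^2 \BB$, the positive parts $x_i^+$ sum to at most $(1 + \theta^2) n$, and the negative parts $x_i^-$ sum to at most $\theta^2 n$. Hence $\sum_i (x_i^+ + x_i^-/\theta) \le (1 + 2\theta) n$. Since $\int_{\mathbb R} \exp(-x^+ - x^-/\theta)\, dx = 1 + \theta$, we get
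\[ \vol(B\Sigma + G) \le |\det B|\, e^{(1 + 3\theta) n}. \]

Let $\mathcal E$ be the ellipsoid with the same axes as $G$ and semi-axes $\sqrt n \max(\theta^2 \sigma_i, \rho/\theta^2)$. Then $G \subset \mathcal E$ and $\rho\BB \subset \theta^2 \mathcal E$, so $\vol(\rho\BB + G) \le (1 + \theta^2)^n \vol \mathcal E$. Divide by $\vol G = \theta^{2n} |\det B| \vol \BB$ to finish.
\end{IEEEproof}

\subsection{Error Probability Analysis}

Assign each message a profile from Lemma~\ref{lem:profile}, and consider the messages with a given profile $v$. In analogy with \eqref{kkt}, define $m$ and $B$ by
\begin{equation}
\frac2m \coloneqq W^\top \frac1v + \frac1R, \qquad B \coloneqq [v]^{-1/2} W [m]. \label{dual}
\end{equation}
The vector $m$ is $L$-smooth with entries in $[1, 2R]$, so $B$ is tame. For each message in the class, $2 \av{f/m} = \av{Q/v} + 1 \le 2$, that is, $f/m \in \Sigma$.

Put $\lambda \coloneqq \av m/R$. Multiplying the first equation of \eqref{dual} by $m$ and averaging gives $\av{Wm/v} = 2 - \lambda \le 1/\lambda$. By Jensen's inequality, $\av{\log v} \ge \av{\log Wm} + \log \lambda$. Hence $\av{\log m} - \frac12 \av{\log v} \le \Phi(m/\lambda)$. As $m/\lambda$ is feasible in \eqref{C},
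\begin{equation}
\log \gm B + \frac12 \log \frac{e}{2\pi} \le C. \label{weak}
\end{equation}

Add independent uniform variables on $[-\frac12, \frac12)$ to the counts, divide by $\sqrt v$, and call the result $Y$. It determines $E$, so the decoding regions become disjoint subsets of $\mathbb R^n$. The density of $Y$ at its observed value is
\[ \varphi \coloneqq \prod_y \sqrt{v(y)}\, \frac{e^{-Q(y)} Q(y)^{E(y)}}{E(y)!}. \]
The mean of $Y$ is $B(f/m)$, and each coordinate has variance at most $1$ by \eqref{profile}. So $Y$ lies in
\[ \mathcal S \coloneqq B\Sigma + n^\gamma \BB \]
except with probability $n^{-2\gamma}$. Lemma~\ref{lem:vol} with $\theta = n^{-\gamma/2}$ gives
\begin{equation}
\vol \mathcal S \le \exp(n + n^{1-c}) \prod_i \max(\sigma_i, n^{3\gamma}). \label{volS}
\end{equation}
We claim that there is a number $\varphi_0$, common to the class, such that $\PP\{\varphi > \varphi_0\} \le n^{-c}$ for each message and
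\begin{equation}
\varphi_0 \vol \mathcal S \le \exp\bigl( n \max(C, \eta\ell) + n^{1-c} \bigr). \label{claim}
\end{equation}

Suppose first that $\gm B < n^{4\gamma}$. Almost every $\sigma_i$ is at most $n^{5\gamma}$, so $\log \vol \mathcal S \le 5\gamma n \log n + O(n)$. Every Poisson probability with mean $Q(y)$ is $O((1 + Q(y))^{-1/2})$. By \eqref{profile}, almost every factor of $\varphi$ is thus $O(1)$, and the others are $n^{O(1)}$. We may take $\varphi_0 = e^{O(n)}$, and \eqref{claim} follows from \eqref{gamma}.

Suppose next that $\gm B \ge n^{4\gamma}$. Almost every $\sigma_i$ is at least $n^{3\gamma}$, so \eqref{volS} becomes
\begin{equation}
\log \vol \mathcal S \le n + n \log \gm B + n^{1-c}. \label{volS2}
\end{equation}
By \eqref{dual}, the nonnegative matrix $[v]^{-1/2} B$ has column sums at most $2$. Its determinant is then at most $2^n$ in absolute value, so $\gm v \ge (\gm B)^2/4$. By tameness and \eqref{profile}, almost every $y$ satisfies $Q(y) \ge n^\gamma$ and $v(y) \le (1 + n^{-c}) Q(y)$. Call these strings good.

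With probability $1 - n^{-c}$, the following two events hold. First, $|E - Q| \le Q^{0.6}$ at every good string, by the Poisson tail bound and a union bound. Second, $\sum_{\text{good}} (E - Q)^2/Q \ge n - n^{1-c}$, by Chebyshev's inequality, since the terms are independent with mean $1$ and variance at most $3$. On the first event, Stirling's formula bounds each good factor of $\varphi$ by
\[ \frac{1}{\sqrt{2\pi}} \exp\Bigl( -\frac{(E - Q)^2}{2Q} + n^{-c} \Bigr). \]
The other factors are at most $\sqrt v \le n^{O(1)}$. So we may take $\varphi_0 = (2\pi e)^{-n/2} \exp(n^{1-c})$. Now \eqref{claim} follows from \eqref{weak} and \eqref{volS2}.

A message in the class is decoded correctly with probability at most $n^{-c}$ plus $\varphi_0$ times the volume of its decoding region inside $\mathcal S$. These regions are disjoint. Summing over the class, and then over the $\exp(n^{1-c})$ profiles, bounds the average probability of success by
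\[ n^{-c} + \frac{\exp\bigl( n \max(C, \eta\ell) + n^{1-c} \bigr)}{|\mathcal M|}. \]
After decreasing $c$, this is Theorem~\ref{thm:gen}(b). Theorem~\ref{thm:sym} follows, since its hypothesis implies $N \ge n$.

\section{Faster Coding with Asymmetric Noise} \label{sec:fast}

This section proves Theorem~\ref{thm:fast}. Sinkhorn's theorem \cite{Sin64} gives positive vectors $\alpha_1, \mu_1 \in \mathbb R^4$ such that $\tilde V = [\alpha_1]^{-1} V [\mu_1]$ is doubly stochastic. Scale them so that the entries of $\mu_1$ have product $1$. Put $\alpha \coloneqq \alpha_1^{\otimes\ell}$ and $\mu \coloneqq \mu_1^{\otimes\ell}$. Then $W\mu = \alpha$, $\av{\log \mu} = 0$, and
\[ C^\circ = \frac12 \log R + \frac\ell4 \log |\det V| - \frac12 \av{\log \alpha}. \]

For feasible $m$ we have $Wm = \alpha \cdot \tilde V^{\otimes\ell}(m/\mu)$. Jensen's inequality gives $\av{\log Wm} \ge \av{\log \alpha} + \av{\log m}$. Hence $\Phi(m) \le \frac12 \log R - \frac12 \av{\log \alpha}$, and $C \le C^\circ$.

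In the other direction, let $m_0 \coloneqq R \min(1, \mu)$. At a uniform string, $\log \mu$ is a sum of $\ell$ independent bounded terms of mean zero. So $\av{\log m_0} \ge \log R - O(\sqrt\ell)$. Also $Wm_0 \le R\alpha$, and scaling $m_0$ up to average $R$ only increases $\Phi$. Therefore $C \ge C^\circ - O(\sqrt\ell)$.

\subsection{Sender Side}

Order the letters so that the last one maximizes $\mu_1$, and order the strings lexicographically. Take $\varepsilon = 1$, so that $b = \ell$ and $t \ge n/\ell$. Put
\[ m \coloneqq m_0/(b + 1), \qquad v \coloneqq e^{\sqrt\ell} R \alpha. \]
Factor $[\alpha_1]^{-1/2} V = U_1 T_1$. Then $[v]^{-1/2} W [m] = UT$, where $U = U_1^{\otimes\ell}$ and $T$ is a multiple of $T_1^{\otimes\ell} [m]$. The matrix $T$ is tame by Lemma~\ref{lem:tame}, and $\log \gm T \ge C^\circ - O(\sqrt\ell) \ge 5\gamma \log n$. Proposition~\ref{pro:tri} gives a code with the required rate and complexity.

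Let $k \coloneqq \lceil \log_4 \ell \rceil$, and let $\mathcal D$ consist of the strings that begin with $k$ copies of the last letter. These are the last $4^{\ell - k} \le t$ strings. The entries of $\mu_1$ sum to at least $4$ and the last is at least $1$, so $\sum_{x \in \mathcal D} \mu(x) \ge 4^{\ell - k}$. A codeword $a$ has $ma \le m_0$, and so $\sum ma \le N$. The sender uses
\[ f \coloneqq ma + \lambda R \mu \mathbf 1_{\mathcal D}, \]
where $\lambda \in [0, 4\ell]$ makes the total $N$. Then $f \le 5\ell R\mu$, and $Q \le 5\ell R\alpha$.

\subsection{Receiver Side}

The receiver computes $U^\top(E/\sqrt v)$, adds a standard Gaussian vector $\xi$ of its own, and runs the decoder of Proposition~\ref{pro:tri}. Outside the tail, the decoder sees $Ta + \xi + z$ with $z \coloneqq U^\top((E - Q)/\sqrt v)$. Each count has variance at most its mean, so $\EE \|z\|_2^2 \le 5\ell e^{-\sqrt\ell} n$. By Markov's inequality and property (iii), the error probability is at most
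\[ 5\ell\, \Pi e^{-\sqrt\ell} + e^{-n/\Pi} = \exp(-\Omega(\sqrt\ell)). \]
This proves Theorem~\ref{thm:fast}.

\section{Conclusion}

For invertible substitution matrices with positive entries and polynomially many reads, we have determined the capacity of frequency coding to within $n^{-c}$ nats per string whenever it grows linearly in $\ell$. A triangular factorization in place of the Fourier transform lets efficient codes approach this capacity, with nearly linear complexity when the matrix is doubly stochastic. We have not optimized the exponents in $\poly(\ell/\varepsilon)$. Our results leave open whether nearly linear complexity and a vanishing additive gap are compatible for the other matrices. They also do not determine the capacity when it is $o(\ell)$ per string, or when the sequencer inserts and deletes nucleotides.

\end{document}
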